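# Gaussian Domination of Reflected Diffusion Models on Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected diffusion models add noise to data without leaving the constraint set. Their transition densities rarely have a closed form, so guarantees proved for Gaussian noise do not carry over. We prove a comparison theorem for every bounded convex domain, Lipschitz drift and scalar noise schedule. For any number of starting points, the transition densities are dominated by Gaussian densities of an explicit variance, in every convex, homogeneous and submodular divergence. The constant is one in all dimensions. In particular, for every data distribution, the reflected process retains no more mutual information than the corresponding Gaussian noise. For reflected Brownian motion on smooth bounded domains, this property characterizes convexity. It is not a consequence of data processing: on a bounded convex domain, reflected Brownian motion is a post-processing of Gaussian noise of the same variance exactly when the domain is an alcove of a reflection group. As an application, we bound the error of Fokker-Planck score estimators, integrated over $[t,T]$ with $t>0$, by purely Gaussian quantities, without regularity assumptions on the data.

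## 1 Introduction

Diffusion models generate samples by learning to reverse a noising process (Ho et al., 2020; Song et al., 2021). When the data obey constraints, reflected diffusion models keep both the forward and the backward process inside the feasible set (Lou & Ermon, 2023; Fishman et al., 2023). In both cases the object to be learned is the score of the noised data.

Most of the statistical theory of score estimation relies on the Gaussian form of the noise. A reflected model has no such formula once the domain or the drift is general. Anonymous (n.d.) point out this obstacle and propose to obtain the score by solving the Fokker-Planck equation with a physics-informed neural network (PINN). They seek guarantees that cover general drifts and do not deteriorate with the dimension. Their analysis requires a smooth density bounded above and below, and a drift that is small relative to the noise.

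Their program raises a structural question: **can reflection and a nonlinear drift make the noised data more complex than Gaussian noise does?** The usual tools do not answer it. Pointwise Gaussian bounds on heat kernels lose factors exponential in the dimension. Dimension-free Harnack inequalities are sharp, but they compare only two starting points, whereas learning involves a whole data set.

We answer the question with a sharp comparison for arbitrarily many starting points.

### 1.1 MAIN CONTRIBUTIONS

**A Multi-Point Comparison Theorem.** On bounded convex domains with Lipschitz coefficients, reflected noising is dominated by Gaussian noising in every submodular divergence (Theorem 3.2). This covers mutual information and the probability of identifying the source of a noised sample. The same holds for any chain of Lipschitz maps and Gaussian perturbations (Theorem 3.3).

**The Limits of the Comparison.** For reflected Brownian motion, the information inequality fails on every smooth bounded non-convex domain (Theorem 3.6). Among bounded convex domains, it can be upgraded to a post-processing relation exactly on alcoves, such as the cube (Theorem 3.7).

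**Guarantees for Score Estimators.** For every data distribution, the Fokker-Planck solution started from $n$ samples is as accurate in $L^1$ as the Gaussian kernel estimator, up to a factor $6$ and an additive $2/\sqrt n$. We also bound the time-integrated score error away from time zero (Theorem 4.1). This bound has a factor of order $d$, up to logarithms, when the support is unknown. When a set containing the support is known, the dimension enters only through the Gaussian width of that set.

### 1.2 RELATED WORKS

**Score Estimation.** For Gaussian noise, Zhang et al. (2024) remove the lower bound on the density, and Goldfeld et al. (2020) study smoothed empirical measures. For reflected models with self-adjoint generators, Holk et al. (2024) prove nearly minimax rates for smooth densities bounded below. They note that the Gaussian arguments do not translate directly. Holk et al. (2026) treat low-dimensional data.

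**Two-Point Inequalities.** The case of two starting points is known in several forms. These include the Harnack inequalities of Wang (1997) and Bakry et al. (2015), and privacy amplification by iteration (Feldman et al., 2018; Bok et al., 2024). We borrow from this literature the idea of spreading a shift over time; see also Arnaudon et al. (2006). Our new step is to carry an entire configuration of points, together with its likelihood weights, through a backward induction.

**Gaussian Comparison.** Lemma A.2, which concerns one contraction followed by Gaussian noise, uses the interpolation method of Slepian (1962) and Kahane (1985). Its mutual information case is due to Aishwarya & Li (2025), and its case $G=\max$ appears in Mourtada (2023). That lemma cannot simply be iterated, because after one noise step the hypotheses are distributions rather than points.

**Folding.** Lou & Ermon (2023) sample reflected Brownian motion on the cube by folding a Gaussian. Rowlett et al. (2021) relate alcoves to the analytic extension of Dirichlet eigenfunctions on polytopes. Lemma A.5 is a Neumann version of their idea.

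### 1.3 BASIC SETTINGS, SYMBOLS AND NOTATIONS

The data distribution $\mu$ is an arbitrary probability measure on the closure of a domain $\Omega\subset\mathbb R^d$, and $\nu$ is the uniform distribution on $\Omega$. The samples $Y_1,\dots,Y_n$ are independent with law $\mu$, and $\hat\mu$ is their empirical measure. We write $\phi_v$ for the density of $\mathcal N(0,vI)$, $Z$ for an independent standard Gaussian vector, $\mathbf n$ for the outer unit normal, and $I(\cdot\,;\cdot)$ for mutual information.

## 2 BACKGROUND

### 2.1 REFLECTED DIFFUSION MODELS

The forward process is the normally reflected diffusion

$$
dX_t=\mathbf f(t,X_t)\,dt+g(t)\,dB_t+dL_t,\qquad X_0\sim\mu. \tag{1}
$$

We use the following standard facts for bounded Lipschitz domains and Lipschitz coefficients with $g>0$. The transition density $k_t(y,x)$ from time $0$ to time $t>0$ is continuous and strictly positive on $\overline\Omega\times\overline\Omega$. The density $p_t=\int k_t(y,\cdot)\,\mu(dy)$ is a weak solution of the Fokker-Planck equation

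$$
\partial_tp=\nabla\cdot\Big(\frac{g^2}2\nabla p-\mathbf fp\Big)\ \text{ in }\Omega,\qquad
\Big(\frac{g^2}2\nabla p-\mathbf fp\Big)\cdot\mathbf n=0\ \text{ on }\partial\Omega. \tag{2}
$$

We measure a score estimator $\hat s$ by

$$
\mathcal E_t(\hat s)=\frac12\int_t^Tg(\tau)^2\int_\Omega|\hat s_\tau-\nabla\log p_\tau|^2\,p_\tau\,dx\,d\tau .
$$

This is the error that appears in Girsanov's formula for the backward process stopped at noise level $t$.

### 2.2 SUBMODULAR DIVERGENCES

**Definition 2.1.** A function $G:[0,\infty)^m\to\mathbb R$ is *admissible* if it is continuous, convex, positively homogeneous of degree one, and submodular:

$$
G(a\vee b)+G(a\wedge b)\le G(a)+G(b).
$$

Here maxima and minima are taken coordinatewise. For probability measures $P_i$ with densities $h_i$ relative to a common measure $\lambda$, put

$$
D_G(P_1,\dots,P_m)=\int G(h_1,\dots,h_m)\,d\lambda .
$$

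By homogeneity, $D_G$ does not depend on $\lambda$. For smooth $G$, submodularity means $\partial_i\partial_jG\le0$ for $i\ne j$. Admissible examples are $\max_ia_i$, $-\min_ia_i$, the norms $\|a\|_r$ for $r\ge1$, and

$$
G(a)=\sum_iw_ia_i\log\frac{a_i}{\sum_jw_ja_j}, \tag{3}
$$

where $w$ is a probability vector. The last one gives the mutual information under the prior $w$. If $G$ is admissible, then so is $G_w(a)=G(w_1a_1,\dots,w_ma_m)$ for every $w\ge0$.

### 2.3 GAUSSIAN BENCHMARKS

For a compact set $S$, the Wills functional at variance $v$ is

$$
W_v(S)=\int_{\mathbb R^d}\max_{y\in S}\phi_v(x-y)\,dx .
$$

For convex $S$ it equals $\sum_{j=0}^dV_j(S)(2\pi v)^{-j/2}$, where the $V_j$ are the intrinsic volumes (Hadwiger, 1975). In general $W_v(S)\le e^{w(S)/\sqrt v}$, where $w(S)=\mathbb E\max_{y\in S}y\cdot Z$ is the Gaussian width (McMullen, 1991; Vitale, 1996).

We also use

$$
\Delta_n(v)=\mathbb E\|\hat\mu*\phi_v-\mu*\phi_v\|_{L^1},\qquad
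M_n(v)=\frac1n\,\mathbb E\,W_v(\{Y_1,\dots,Y_n\}).
$$

The first is the sampling error of the Gaussian kernel estimator. The second is the probability that nearest-neighbor search recovers the index of a random training point after Gaussian noise of variance $v$ is added. Note that $M_n(v)\ge1/n$.

## 3 MAIN RESULTS

### 3.1 GAUSSIAN DOMINATION

**Assumption 3.1.** The domain $\Omega$ is bounded, open and convex. The coefficients $\mathbf f:[0,T]\times\overline\Omega\to\mathbb R^d$ and $g:[0,T]\to(0,\infty)$ are Lipschitz. The continuous function $\kappa:[0,T]\to\mathbb R$ satisfies

$$
(\mathbf f(t,x)-\mathbf f(t,x'))\cdot(x-x')\le\kappa(t)|x-x'|^2 .
$$

Such a $\kappa$ always exists, and it may be negative. The drift need not be small or a gradient. Define the effective variance

$$
v_t=\int_0^tg(\tau)^2\exp\Big(-2\int_0^\tau\kappa\Big)d\tau .
$$

**Theorem 3.2.** *(Gaussian domination). Under Assumption 3.1, for every $t\in(0,T]$, every $m$, every admissible $G$ and all $y_1,\dots,y_m\in\overline\Omega$,*

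$$
\int_\Omega G\big(k_t(y_1,x),\dots,k_t(y_m,x)\big)\,dx\le
\int_{\mathbb R^d}G\big(\phi_{v_t}(x-y_1),\dots,\phi_{v_t}(x-y_m)\big)\,dx. \tag{4}
$$

We deduce this from a discrete statement, which also covers noising with clipping.

**Theorem 3.3.** *Let $F_j:\mathbb R^d\to\mathbb R^d$ be $\ell_j$-Lipschitz, and let*

$$
U_j=F_j(U_{j-1})+\sqrt{b_j}\,Z_j,\qquad j=1,\dots,J,
$$

*with $\ell_j,b_j>0$ and independent standard Gaussian vectors $Z_j$. Let $P(y)$ be the law of $U_J$ given $U_0=y$, and put $v=\sum_jb_j/(\ell_1\cdots\ell_j)^2$. Then, for every admissible $G$ and all $y_1,\dots,y_m$,*

$$
D_G\big(P(y_1),\dots,P(y_m)\big)\le D_G\big(\mathcal N(y_1,vI),\dots,\mathcal N(y_m,vI)\big). \tag{5}
$$

*Remark 3.4.* Inequality (4) is sharp. It tends to an equality when $\mathbf f(t,x)=\kappa(t)x$ and $\Omega$ increases to $\mathbb R^d$.

It also does not follow from its two-point case. Brownian motion on a circle of length $3$ satisfies the two-point comparison for the geodesic distance, by lifting to the line. For three equally spaced points, however, $\int\min_ik_t(y_i,\cdot)=e^{-(1+o(1))/(2t)}$ as $t\to0$. For a Euclidean unit triangle the Gaussian value is $e^{-(1+o(1))/(6t)}$, so the comparison fails for $G=-\min$.

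**Corollary 3.5.** *Under Assumption 3.1, the following hold for $t\in(0,T]$.*

1. *For every data distribution,*
$$
I(X_0;X_t)\le I(X_0;X_0+\sqrt{v_t}\,Z). \tag{6}
$$
2. *For every compact $S\subset\overline\Omega$, $\ \int_\Omega\max_{y\in S}k_t(y,x)\,dx\le W_{v_t}(S)$.*
3. *The Neumann eigenvalues $\lambda_i$ of $-\Delta$ on $\Omega$ satisfy, for every $\tau>0$,*
$$
\sum_{i\ge0}e^{-\lambda_i\tau}\le\sum_{j=0}^dV_j(\overline\Omega)(4\pi\tau)^{-j/2}.
$$

If $\mu$ has covariance $\Sigma$, then (6) gives $I(X_0;X_t)\le\frac12\log\det(I+\Sigma/v_t)$. Direct use of the two-point inequality gives only $\operatorname{tr}\Sigma/(2v_t)$. The bound in part 3 is asymptotically exact both as $\tau\to0$ and as $\tau\to\infty$.

### 3.2 THE LIMITS OF THE COMPARISON

In this subsection $\mathbf f=0$ and $g=1$, so that $v_t=t$.

**Theorem 3.6.** *(Convexity is necessary). Let $\Omega$ be a smooth, bounded, connected domain. Then (6) holds for all $\mu$ and all $t>0$ if and only if $\Omega$ is convex.*

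On the cube, (4) follows from data processing, because $X_t$ is a folded Gaussian. We now determine how far this explanation extends. An open convex polytope $\Omega$ is an *alcove* if $\gamma\Omega\cap\Omega=\emptyset$ for every $\gamma\ne\mathrm{id}$ in the group generated by the reflections in its facets. Boxes are alcoves. Regular simplices of dimension at least three are not.

**Theorem 3.7.** *(Rigidity of folding). Let $\Omega$ be bounded, open and convex, and fix $t>0$.*

1. *There is a Markov kernel $Q$ from $\mathbb R^d$ to $\overline\Omega$ with*
$$
k_t(y,x)\,dx=\int\phi_t(z-y)\,Q(z,dx)\,dz\qquad\text{for all }y\in\Omega \tag{7}
$$
*if and only if $\Omega$ is an alcove.*
2. *If $\Omega$ is a polytope but not an alcove, then for all $v,C>0$ there is a data distribution $\mu$ with*
$$
\mathrm{KL}(p_t\,\|\,\nu)>C\,\mathrm{KL}(\mu*\phi_v\,\|\,\nu*\phi_v).
$$

The two divergences in part 2 are the score errors of the uniform model, integrated over all later noise levels. Hence the error of an arbitrary model cannot in general be transferred from Gaussian to reflected noise. The next section shows that sampling error can be.

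## 4 THEORETICAL GUARANTEES

### 4.1 ERROR BOUNDS FOR FOKKER-PLANCK SCORE ESTIMATORS

Let $\hat p_t=\frac1n\sum_ik_t(Y_i,\cdot)$ be the solution of (2) started from $\hat\mu$.

**Theorem 4.1.** *Under Assumption 3.1, the following hold for every $\mu$, every $n\ge1$ and every $t\in(0,T]$.*

1. *(Density). $\ \mathbb E\|\hat p_t-p_t\|_{L^1}\le6\Delta_n(v_t)+2/\sqrt n$.*

2. *(Score, unknown support). Let $q$ solve (2) with $q_0=(1-\frac1n)\hat\mu+\frac1n\nu$. Then*
$$
\mathbb E\,\mathcal E_t(\nabla\log q)\le5\,(3+2\log n+\Lambda_t)\,M_n(v_t),\qquad
\Lambda_t=d+d\log\Big(1+\frac{\operatorname{diam}\Omega}{\sqrt{d\,v_t}}\Big).
$$
*Moreover, $M_n(v)\le\min\{W_v(\operatorname{supp}\mu)/n,\ 3\Delta_n(v)+1/\sqrt n\}$.*

3. *(Score, known support). Suppose $\mu$ is supported in a known compact set $S\subset\overline\Omega$. Let $q$ solve (2) on $[t,T]$, starting from the probability density proportional to $n\hat p_t+\max_{y\in S}k_t(y,\cdot)$. Then*
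$$
\mathbb E\,\mathcal E_t(\nabla\log q)\le\frac{W_{v_t}(S)-1}{n+1}\le\frac{e^{w(S)/\sqrt{v_t}}}n .
$$

*Remark 4.2.* The estimator in part 2 has no tuning parameter and does not depend on $t$. The estimator in part 3 is an analogue of Laplace's add-one rule. If $S$ is the image of $[0,1]^{d_0}$ under an $\ell$-Lipschitz map, then Lemma A.2, applied to finite subsets, gives

$$
W_v(S)\le\big(1+\ell/\sqrt{2\pi v}\big)^{d_0}.
$$

The squared score error is then of order $v_t^{-d_0/2}/n$ for small $v_t$, with the additional factor shown in part 2 if $S$ is unknown.

### 4.2 APPROXIMATE SOLUTIONS

A PINN solves (2) only approximately. Suppose a positive network $u\in C^{2}(\overline\Omega\times[t,T])$ satisfies the boundary condition exactly and has interior residual at most $\epsilon u$ in absolute value. Suppose also that $u_t$ is a probability density with $u_t\ge e^{-\delta}q_t$. By Lemma A.3, the score bounds of Theorem 4.1 hold for $\nabla\log u$ with the additional term $\delta+2\epsilon T$. We do not analyze the cost of training such a network.

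## 5 CONCLUSIONS

On bounded convex domains, reflected diffusions with Lipschitz drift and scalar noise are dominated by Gaussian noise in every submodular divergence. For reflected Brownian motion, convexity is necessary among smooth domains, and the comparison reduces to folding only on alcoves. The resulting score guarantees need no regularity of the data. They concern the time-integrated error, they deteriorate as $t\to0$, and we do not claim that they are minimax optimal.

# A APPENDIX

## A.1 AUXILIARY LEMMAS

**Lemma A.1.** *For admissible $G$, the divergence $D_G$ does not increase when one Markov kernel is applied to all its arguments. It is lower semicontinuous under weak convergence of probability measures on $\mathbb R^d$.*

*Proof.* The first claim is the conditional Jensen inequality, with reference measure $\frac1m\sum_iP_i$. The second is the lower semicontinuity theorem for nonnegative, convex, lower semicontinuous integrands of vector measures (Ambrosio et al., 2000, Theorem 2.34). Apply it to $G(a)+C\sum_ia_i$ with $C$ large, extended by $+\infty$ outside the orthant. $\square$

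For points $u_1,\dots,u_m$ in any Euclidean space, put

$$
\Gamma_G(u)=D_G\big((\mathcal N(u_i,I))_i\big)=\mathbb E\,G\big((e^{u_i\cdot Z-|u_i|^2/2})_i\big).
$$

**Lemma A.2.** *If $|u_i-u_j|\le|z_i-z_j|$ for all $i,j$, then $\Gamma_G(u)\le\Gamma_G(z)$ for every admissible $G$. The two configurations may lie in spaces of different dimensions. In particular, $\Gamma_G$ depends only on pairwise distances.*

*Proof.* Replace $G$ by $a\mapsto\mathbb E\,G((a_ie^{\epsilon\zeta_i})_i)$, where $\zeta$ is standard Gaussian in $\mathbb R^m$. This function is homogeneous and submodular. In logarithmic coordinates it is a Gaussian convolution. It is therefore smooth on the open orthant, and $a_i\partial_iG$ and $a_ia_j\partial_i\partial_jG$ are $O(|a|)$. By dominated convergence as $\epsilon\to0$, it suffices to treat such $G$.

Let $\xi(\theta)$ be a centered Gaussian vector with covariance

$$
C_{ij}(\theta)=(1-\theta)\,u_i\cdot u_j+\theta\,z_i\cdot z_j,
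$$

and set $A_i=e^{\xi_i-C_{ii}/2}$. Gaussian integration by parts gives

$$
\frac d{d\theta}\mathbb E\,G(A)=\frac12\sum_{i,j}C'_{ij}H_{ij},\qquad H_{ij}=\mathbb E[A_iA_j\,\partial_i\partial_jG(A)].
$$

The first-order terms cancel against the derivative of $-C_{ii}/2$. Homogeneity gives $\sum_ja_j\partial_i\partial_jG=0$, so the symmetric matrix $H$ has zero row sums. The derivative thus equals

$$
-\frac14\sum_{i\ne j}\big(|z_i-z_j|^2-|u_i-u_j|^2\big)H_{ij}.
$$

It is nonnegative because $H_{ij}\le0$ for $i\ne j$. $\square$

**Lemma A.3.** *Let $u$ be a weak solution of (2) on $[t,T]$ with an added source term $\rho u$, where $|\rho|\le\epsilon$. Suppose $u$ is bounded above and below by positive constants and $\int u_t=1$. Then*

$$
\mathcal E_t(\nabla\log u)\le\mathrm{KL}(p_t\|u_t)+2\epsilon T.
$$

*Proof.* Test the equation for $p$ with $\log(p/u)$ and the equation for $u$ with $-p/u$. The drift terms cancel, leaving

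$$
\frac d{d\tau}\int p\log\frac pu=-\frac{g^2}2\int p\Big|\nabla\log\frac pu\Big|^2-\int\rho\,p .
$$

Integrate over $[t,T]$. Since $\int u_T\le e^{\epsilon T}$, Jensen's inequality gives $\int p_T\log(p_T/u_T)\ge-\epsilon T$. $\square$

**Lemma A.4.** *Let $\xi_1,\dots,\xi_n$ be nonnegative i.i.d. variables with finite mean $a$ and sum $N$. Then*

$$
\mathbb E|N-na|\le2\,\mathbb E\|\xi\|_2,\qquad
\mathbb E\|\xi\|_2\le3\,\mathbb E|N-na|+a\sqrt n, \tag{8}
$$

$$
\mathbb E(\sqrt N-\sqrt{na})^2\le2\,\mathbb E\max_i\xi_i. \tag{9}
$$

*Proof.* Let $\varepsilon_i$ be independent random signs. Symmetrization gives $\mathbb E|N-na|\le2\mathbb E|\sum_i\varepsilon_i\xi_i|\le2\mathbb E\|\xi\|_2$. Khintchine's inequality and desymmetrization give

$$
\mathbb E\|(\xi_i-a)_i\|_2\le\sqrt2\,\mathbb E\Big|\sum_i\varepsilon_i(\xi_i-a)\Big|\le2\sqrt2\,\mathbb E|N-na|.
$$

The triangle inequality completes (8). By the Efron–Stein inequality, with $0/0=0$,

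$$
\operatorname{Var}\sqrt N\le\sum_i\mathbb E(\sqrt N-\sqrt{N-\xi_i})^2\le\mathbb E\sum_i\frac{\xi_i^2}N\le\mathbb E\max_i\xi_i .
$$

The left side of (9) equals $2\sqrt{na}\,(\sqrt{na}-\mathbb E\sqrt N)$, which is at most $2\operatorname{Var}\sqrt N$. $\square$

On a bounded convex domain, the Neumann eigenfunctions span a dense subspace of $C(\overline\Omega)$. Indeed, the heat semigroup is strongly continuous on that space and maps $L^2$ boundedly into it. In particular, the eigenfunctions separate points.

**Lemma A.5.** *If every Neumann eigenfunction of a convex polytope $\Omega$ extends real-analytically to $\mathbb R^d$, then $\Omega$ is an alcove.*

*Proof.* The extension $\tilde\psi$ of an eigenfunction solves the eigenvalue equation everywhere, and its normal derivative vanishes on each facet. Let $R$ be the reflection in a facet. Then $\tilde\psi-\tilde\psi\circ R$ is an analytic solution with zero Cauchy data on that facet, so it vanishes. Hence every $\tilde\psi$ is invariant under the group generated by these reflections.

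Suppose $\gamma$ is in this group and the open set $\Omega\cap\gamma^{-1}\Omega$ is nonempty. On that set, $\psi(x)=\psi(\gamma x)$ for all eigenfunctions, so $\gamma x=x$. An isometry that fixes an open set is the identity. $\square$

## A.2 PROOFS OF THEOREMS 3.2 AND 3.3

*Proof of Theorem 3.3.* Call a Markov kernel $P$ on $\mathbb R^d$ *$v$-dominated* if (5) holds for all $m$, all admissible $G$ and all points. Equivalently, $D_G((P(y_i))_i)\le\Gamma_G(y/\sqrt v)$. We prove two rules for a $v$-dominated kernel $P$.

**Rule 1.** If $F$ is $\ell$-Lipschitz, then $y\mapsto P(F(y))$ is $v/\ell^2$-dominated. This is immediate from Lemma A.2.

**Rule 2.** The kernel $P'(y)=\int\phi_b(x-y)P(x)\,dx$ is $(v+b)$-dominated.

To prove Rule 2, fix $G$ and $y_1,\dots,y_m$, and put $\alpha=v/(v+b)$. In the integral defining $P'(y_i)$, substitute $x=\xi+\alpha y_i$. This gives

$$
P'(y_i)=\int w_i(\xi)\,P(\xi+\alpha y_i)\,d\xi,\qquad w_i(\xi)=\phi_b\big(\xi-(1-\alpha)y_i\big).
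$$

Thus $P'(y_i)$ is a marginal of a joint law of $\xi$ and the output. By Lemma A.1, retaining $\xi$ can only increase the divergence:

$$
D_G\big((P'(y_i))_i\big)\le\int D_{G_{w(\xi)}}\big((P(\xi+\alpha y_i))_i\big)\,d\xi .
$$

Each $G_{w(\xi)}$ is admissible. Apply the domination of $P$ at the points $\xi+\alpha y_i$, and remove the common translation $\xi$. The right side is then at most

$$
\iint G\Big(\big(\phi_b(\xi-(1-\alpha)y_i)\,\phi_v(x-\alpha y_i)\big)_i\Big)\,dx\,d\xi=\Gamma_G(u),
$$

where $u_i=\big((1-\alpha)y_i/\sqrt b,\ \alpha y_i/\sqrt v\big)\in\mathbb R^{2d}$. Finally,

$$
\frac{(1-\alpha)^2}b+\frac{\alpha^2}v=\frac1{v+b}.
$$

Hence $u$ has the same pairwise distances as $y/\sqrt{v+b}$, and Rule 2 follows.

The kernel $y\mapsto\mathcal N(y,b_JI)$ is $b_J$-dominated by definition. Apply Rules 1 and 2 alternately, going backward through the chain. The kernel from $U_{j-1}$ to $U_J$ is then $v^{(j)}$-dominated, where $v^{(J+1)}=0$ and $v^{(j)}=(v^{(j+1)}+b_j)/\ell_j^2$. The value $v^{(1)}$ is the variance in the theorem. $\square$

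*Proof of Theorem 3.2.* Let $\Pi$ be the Euclidean projection onto $\overline\Omega$, which is $1$-Lipschitz. Put $h=t/J$ and $t_j=(j-1)h$, and take

$$
F_j(x)=\Pi x+h\,\mathbf f(t_j,\Pi x),\qquad b_j=h\,g(t_j)^2 .
$$

Let $K$ be a Lipschitz constant of $\mathbf f$. Expanding the square shows that $F_j$ is $\ell_j$-Lipschitz with $\ell_j^2=1+2h\kappa(t_j)+h^2K^2$, which is positive for small $h$. The variance in Theorem 3.3 therefore tends to $v_t$ as $J\to\infty$.

The sequence $\Pi U_j$ is the projected Euler scheme for (1). For convex domains and bounded Lipschitz coefficients, this scheme converges to the reflected diffusion in $L^2$, uniformly on compact time intervals (Słomiński, 2001). Time dependence is covered by adjoining time as a coordinate. Thus $\Pi U_J$ converges in law to $k_t(y,\cdot)$ when $U_0=y$.

By Lemma A.1, the final projection preserves (5), and the inequality passes to the weak limit. The Gaussian side is continuous in $v$ by dominated convergence. $\square$

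*Proof of Corollary 3.5.* For finitely supported $\mu$, (6) is (4) with the function (3). In general, approximate $\mu$ weakly by finitely supported measures on $\overline\Omega$. Since $k_t$ is continuous, the joint laws of $(X_0,X_t)$ converge weakly, and mutual information is lower semicontinuous. The Gaussian mixtures converge pointwise under a common Gaussian envelope. Their entropies, and hence the right sides of (6), converge.

For part 2, apply (4) with $G=\max$ to increasing finite sets whose union is dense in $S$, and use monotone convergence.

For part 3, take $\mathbf f=0$ and $g=\sqrt2$. The heat trace is $\int k_\tau(x,x)\,dx$, which is at most $W_{2\tau}(\overline\Omega)$ by part 2. $\square$

## A.3 PROOFS OF THEOREMS 3.6 AND 3.7

*Proof of Theorem 3.6.* Convexity suffices by Corollary 3.5. If $\Omega$ is not convex, there are $y,y'\in\Omega$ whose segment leaves $\overline\Omega$. Their geodesic distance $r$ in $\Omega$ then exceeds $|y-y'|$. Let $\mu$ be uniform on these two points.

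The binary entropy at $\pi$ lies between $\min(\pi,1-\pi)$ and $2\sqrt{\pi(1-\pi)}$. The upper bound, the Cauchy–Schwarz inequality and the semigroup property bound the conditional entropy:

$$
H(X_0\mid X_t)\le\int_\Omega\sqrt{k_t(y,x)k_t(y',x)}\,dx\le\sqrt{|\Omega|\,k_{2t}(y,y')}.
$$

Varadhan's formula for the Neumann kernel states that $2t\log k_t(y,y')\to-r^2$ as $t\to0$ (Norris, 1997). So the right side is $e^{-(r^2+o(1))/(8t)}$. The lower bound on binary entropy gives

$$
H(X_0\mid X_0+\sqrt tZ)\ge\mathbb P\Big(Z_1>\frac{|y-y'|}{2\sqrt t}\Big)=e^{-(|y-y'|^2+o(1))/(8t)},
$$

where $Z_1$ is a standard normal variable. Hence (6) fails for small $t$. $\square$

*Proof of Theorem 3.7, part 1.* The reflected copies of an alcove tile $\mathbb R^d$, and the classical method of images gives $k_t(y,x)=\sum_\gamma\phi_t(\gamma x-y)$. So (7) holds with the folding map. Conversely, assume (7).

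**Step 1: the identity holds at all times.** Let $\psi$ be a Neumann eigenfunction with $\frac12\Delta\psi=-\lambda\psi$. The function

$$
\tilde\psi=e^{\lambda t}\,\phi_t*(Q\psi)
$$

is bounded and real-analytic on $\mathbb R^d$, and it equals $\psi$ on $\Omega$ by (7). It therefore solves the eigenvalue equation everywhere. Uniqueness for the heat equation gives $\phi_\tau*\tilde\psi=e^{-\lambda\tau}\tilde\psi$ for all $\tau>0$.

Gaussian convolution is injective on bounded functions, so $Q\psi=\tilde\psi$ almost everywhere. Hence (7), with any $\tau>0$ in place of $t$, holds when tested against eigenfunctions. By density it holds as an identity of measures.

**Step 2: a positive system of images.** Fix $y_0\in\Omega$. The probability measure $\phi_1(z-y_0)Q(z,dx)\,dz$ has $x$-marginal $k_1(y_0,x)\,dx$. Disintegrating it and removing the weight gives $Q(z,dx)\,dz=\omega_x(dz)\,dx$, with locally finite positive measures $\omega_x$.

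For almost every $x\in\Omega$, the identity

$$
k_\tau(y,x)=\int\phi_\tau(z-y)\,\omega_x(dz) \tag{10}
$$

holds for all rational $\tau>0$ and rational $y\in\Omega$. Fix one such $x$ and write $\omega=\omega_x$. Then $\omega$ integrates every Gaussian. The right side of (10) is thus smooth on $(0,\infty)\times\mathbb R^d$, and (10) holds for all $\tau>0$ and $y\in\Omega$. Letting $\tau\to0$ and using the symmetry of $k_\tau$ shows that $\omega$ restricted to $\Omega$ is $\delta_x$.

**Step 3: the boundary condition.** By Green's formula, the normal derivative of (10) vanishes at almost every $y\in\partial\Omega$. By continuity in $\tau$, one null set serves for all $\tau$. At every other boundary point $y$,

$$
\int(z-y)\cdot\mathbf n(y)\;e^{-|z-y|^2/(2\tau)}\,\omega(dz)=0\qquad\text{for all }\tau>0 .
$$

By uniqueness of Laplace transforms, the signed measure $(z-y)\cdot\mathbf n(y)\,\omega(dz)$ gives zero mass to every sphere centered at $y$.

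Consider the sphere through $x$. By convexity, the atom at $x$ contributes at most $-\operatorname{dist}(x,\partial\Omega)$. The integrand is at most $\operatorname{diam}\Omega$ on this sphere. A point $z\ne x$ lies on the sphere exactly when $y$ lies on the perpendicular bisector $H_z$ of $x$ and $z$. Therefore

$$
\omega\{z\ne x:\ y\in H_z\}\ge c:=\frac{\operatorname{dist}(x,\partial\Omega)}{\operatorname{diam}\Omega}>0. \tag{11}
$$

All points $z$ counted here lie in the closed ball $B$ of radius $2\operatorname{diam}\Omega$ about $x$.

**Step 4: the domain is a polytope.** Let $E$ be the set of $z\ne x$ for which $H_z\cap\partial\Omega$ has positive surface measure. Distinct points have distinct bisectors, and distinct hyperplanes meet in a null set. So $E$ is countable, and almost every boundary point lies on at most one $H_z$ with $z\in E$.

By Fubini's theorem, the points outside $E$ contribute nothing to (11) for almost every $y$. Thus almost every boundary point lies on some $H_z$ with $z\in B$ and $\omega(\{z\})\ge c$. There are finitely many such $z$, because $\omega(B)<\infty$.

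Surface measure has full support on $\partial\Omega$, so finitely many hyperplanes cover the whole boundary. Hence $\Omega$ is a polytope. By Step 1 and Lemma A.5, it is an alcove. $\square$

*Proof of Theorem 3.7, part 2.* Suppose the reverse inequality holds for some $v,C$ and all $\mu$. Let $P_t$ be the Neumann semigroup and put $\varrho=\nu*\phi_v$. Take $\mu=(1+\epsilon h)\nu$ with $h$ bounded and $\int h\,d\nu=0$. Expanding both divergences to second order in $\epsilon$ gives

$$
\|P_th\|_{L^2(\nu)}^2\le C\int\frac{((h\nu)*\phi_v)^2}\varrho\,dz .
$$

For a normalized eigenfunction $\psi$ we have $|\int\psi h\,d\nu|\le e^{\lambda t}\|P_th\|_{L^2(\nu)}$. By the Riesz representation theorem, there is $\chi\in L^2(\varrho)$ such that

$$
\int\psi h\,d\nu=\int\chi\cdot\big((h\nu)*\phi_v\big)\,dz=\int(\chi*\phi_v)\,h\,d\nu
$$

for all such $h$. So $\psi-\chi*\phi_v$ is constant on $\Omega$.

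Since $\Omega$ is bounded, $\varrho(z)\ge c_1e^{-c_2|z|}\phi_v(z)$ for some $c_1,c_2>0$. The Cauchy–Schwarz inequality gives $\int|\chi(z)|\phi_v(z)e^{R|z|}dz<\infty$ for every $R$, so $\chi*\phi_v$ is entire. Lemma A.5 now shows that $\Omega$ is an alcove, a contradiction. $\square$

## A.4 PROOF OF THEOREM 4.1

Write $v=v_t$, $p=p_t$, $\hat p=\hat p_t$ and $k_y=k_t(y,\cdot)$.

**Part 1.** We apply the first inequality of (8) at each $x$, then (4) with $G=\|\cdot\|_2$ conditionally on the sample, and then the second inequality of (8):

$$
\begin{aligned}
\mathbb E\|\hat p-p\|_{L^1}
&\le\frac2n\,\mathbb E\int_\Omega\big\|(k_{Y_i}(x))_i\big\|_2\,dx\\
&\le\frac2n\,\mathbb E\int_{\mathbb R^d}\big\|(\phi_v(x-Y_i))_i\big\|_2\,dx
\le6\Delta_n(v)+\frac2{\sqrt n}.
\end{aligned}
$$

Since $\max_ia_i\le\|a\|_2$, the last step also gives $M_n(v)\le3\Delta_n(v)+1/\sqrt n$. The other bound on $M_n(v)$ follows from the monotonicity of $W_v$ under inclusion.

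**Part 2.** Let $\mathcal H(p,q)=\int(\sqrt p-\sqrt q)^2$. By (9) and (4) with $G=\max$,

$$
\mathbb E\,\mathcal H(p,\hat p)\le\frac2n\,\mathbb E\int\max_ik_{Y_i}\le2M_n(v).
$$

The functional $\mathcal H$ is convex in its second argument and bounded by $2$, so

$$
\mathbb E\,\mathcal H(p,q_t)\le2M_n(v)+2/n. \tag{12}
$$

Next we bound $\int p^2/q_t$. The functions $(a_1-ca_2)_+=\max(a_1,ca_2)-ca_2$ are admissible, and $a_1^2/a_2=2\int_0^\infty(a_1-ca_2)_+\,dc$. Thus (4) gives

$$
\int k_y^2/k_{y'}\le e^{|y-y'|^2/v}.
$$

Put $\theta=(1+\operatorname{diam}\Omega/\sqrt{dv})^{-1}$. For $y\in\overline\Omega$, the set $y+\theta(\Omega-y)\subset\Omega$ has $\nu$-measure $\theta^d$ and lies within distance $\sqrt{dv}$ of $y$. Hence $q_t$ is at least $\theta^d/n$ times the average of $k_{y'}$ over this set. Two applications of Jensen's inequality give

$$
\int\frac{p^2}{q_t}\le\sup_y\int\frac{k_y^2}{q_t}\le n\,\theta^{-d}e^d=n\,e^{\Lambda_t}. \tag{13}
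$$

Let $\Phi(x)=x\log x-x+1$. We claim that $\Phi(x)\le(3+\log_+x)(\sqrt x-1)^2$. Write $x=r^2$. For $r\le1$, the bound $\log r\le r-1$ gives $\Phi(x)\le(2r+1)(r-1)^2$. For $r\ge1$, write

$$
r^2\log r=(r-1)^2\log r+(2r-1)\log r
$$

and apply the same bound to the last term. This proves the claim.

For $x>A\ge e$ we also have $\Phi(x)\le x\log x\le x^2(\log A)/A$. Choose $A=n^2e^{\Lambda_t}$, and split $\int q_t\,\Phi(p/q_t)$ according to whether $p/q_t\le A$. By (13),

$$
\mathrm{KL}(p\|q_t)\le(3+\log A)\big(\mathcal H(p,q_t)+1/n\big).
$$

Take expectations, and use (12) and $M_n(v)\ge1/n$. Lemma A.3 with $\epsilon=0$ then gives the stated bound.

**Part 3.** Put $\bar k=\max_{y\in S}k_y$ and $\overline W=\int\bar k$, so that $q_t=(\sum_ik_{Y_i}+\bar k)/(n+\overline W)$. Let $Y_0\sim\mu$ be independent of the sample. Since $k_{Y_0}\le\bar k$, exchangeability gives, at every $x$,

$$
\mathbb E\frac{p(x)}{\sum_{i=1}^nk_{Y_i}(x)+\bar k(x)}\le\mathbb E\frac{k_{Y_0}(x)}{\sum_{i=0}^nk_{Y_i}(x)}=\frac1{n+1}.
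$$

Using $\log x\le x-1$, we obtain

$$
\mathbb E\,\mathrm{KL}(p\|q_t)\le\mathbb E\int\frac{p^2}{q_t}-1\le\frac{\overline W-1}{n+1}.
$$

Corollary 3.5 gives $\overline W\le W_v(S)$, and Lemma A.3 completes the proof. $\square$
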